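# Linearizing Nonlinear $P_*(\kappa)$ Complementarity Problems with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a nonlinear $P_*(\kappa)$ complementarity problem in $\Re^n$ can be approximated by linear problems that have arbitrarily many auxiliary variables but bounded handicap. Every continuous $P_*(\kappa)$ mapping admits such approximations on compact sets if and only if $\kappa=0$ or $n=1$. In all other cases a typical mapping, in the sense of Baire category, admits them on no ball. For an explicit mapping, the least handicap that achieves accuracy $\epsilon$ has exact order $\epsilon^{-1/2}$. On the positive side, a $C^1$ mapping can be linearized near any point where its Jacobian is a $P$ matrix, with arbitrarily small loss in the handicap. For $n=2$, a bounded handicap suffices on every compact rectangle on which the Jacobian is a $P$ matrix. We also show that Minty's extension theorem fails for all $\kappa>0$ and $n\ge2$. For $n\geq 3$, four points that satisfy the $P_*(\kappa)$ inequality pairwise may lie on the graph of no $P_0$ mapping.

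## 1 Introduction

Given a continuous mapping $f:\Re^n\to\Re^n$, the complementarity problem (CP) asks for a pair $(x,s)$ with
$$s=f(x),\qquad (x,s)\ge0,\qquad xs=0,$$
where $xs$ is the componentwise product. For affine $f$ it is a linear complementarity problem (LCP).

Kojima, Megiddo, Noma and Yoshise [12] showed that interior point methods solve an LCP with a $P_*(\kappa)$ matrix in time polynomial in the input size and in $\kappa$. The least admissible $\kappa$ is called the *handicap* of the matrix. See [5, 13] for recent work on its role. The nonlinear analyses of Jansen, Roos, Terlaky and Yoshise [9] and of Peng, Roos, Terlaky and Yoshise [18] need a smoothness condition as well. The latter paper also proves that a $C^1$ mapping on $\Re^n$ is $P_*(\kappa)$ exactly when all its Jacobians are [18, Lemma 2.12].

Thus every tangent LCP of a nonlinear $P_*(\kappa)$ problem has handicap at most $\kappa$. We ask whether these tangent problems can be assembled.

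> *Can a nonlinear $P_*(\kappa)$ mapping be reproduced, to any accuracy, by a single larger LCP whose handicap does not grow with the accuracy?*

We place no bound on the number of additional variables. The question is therefore whether the nonlinear class contains anything that the linear theory does not already describe in the limit.

Auxiliary variables are a familiar way of removing nonlinearity. Eaves and Lemke [6] converted piecewise linear systems into LCPs. Ben-Tal and Nemirovski [1] approximated the second-order cone by projections of polyhedra. Jurdziński and Savani [10] wrote the max–min equations of discounted games as a $P$ matrix LCP. None of these works addresses the handicap needed to approximate a given mapping, and we know of no earlier treatment of this question. Our answers are as follows.

1. For $\kappa=0$ the answer is yes on every compact set, and a monotone LCP suffices (Theorem 2.5). This is essentially the extension theory of Kirszbraun [11], Minty [16] and Debrunner and Flor [4], written in terms of LCPs.

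2. For $\kappa>0$ and $n\ge2$ the answer is no. LCPs obey a three-point inequality that is independent of their size (Lemma 3.1). A typical continuous $P_*(\kappa)$ mapping violates it in every ball, for every value of the constant (Theorem 3.7). For a mapping with two linear pieces, we determine the required handicap up to an absolute factor (Theorem 3.4).

3. For $C^1$ mappings the answer is yes near every point where the Jacobian is a $P$ matrix (Theorem 2.6). For $n=2$ the local linearizations can be glued over a compact rectangle of such points (Theorem 4.2). For Lipschitz $P_0$ mappings on a square, a handicap polynomial in $1/\epsilon$ suffices (Theorem 4.3).

The monotone and planar constructions rest on interpolation of finitely many values. We show that such interpolation can be impossible when $n\ge3$ and $\kappa>0$ (Theorem 5.1). As a consequence, a strictly feasible CP with a maximal $P_*(\kappa)$ multifunction on $\Re^3$ may have no solution.

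Section 2 contains the definitions and the basic construction. Section 3 establishes the obstruction, Section 4 treats the plane, and Section 5 deals with interpolation. Section 6 lists what remains open.

## 2 Preliminary Results on Lifts and Shadows

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-one vector and $e_a$ for a unit vector. For a pair $z=(x,s)$ of vectors of equal length, put
$$\pi_+(z)=\sum_i\max(x_is_i,0),\qquad \pi_-(z)=\sum_i\max(-x_is_i,0).$$
We call the numbers $x_is_i$ the *products* of $z$. Throughout, $K=1+4\kappa$ and $K'=1+4\kappa'$, and we set $G_K=K\pi_+-\pi_-$.

The function $t\mapsto K\max(t,0)-\max(-t,0)$ has slopes $1$ and $K$. Hence, for $c\geq 0$,
$$
\begin{gathered}
G_K(u,v)\ge u^Tv,\qquad G_K(u,v+cu)\ge G_K(u,v)+c\|u\|^2,\\
G_K(u,v+v')\ge G_K(u,v)-K\|u\|\,\|v'\|.
\end{gathered}\tag{1}
$$

**Definition 2.1** *Write $\Delta x=x-x'$ and $\Delta f=f(x)-f(x')$. The mapping $f$ is*

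- *$P_*(\kappa)$ if $G_K(\Delta x,\Delta f)\ge0$ for all $x,x'$;*
- *$P_*(\kappa,\beta)$ if $G_K(\Delta x,\Delta f)\ge\beta\|\Delta x\|^2$ for all $x,x'$;*
- *$P_0$ if for all $x\ne x'$ there is an index $i$ with $\Delta x_i\ne0$ and $\Delta x_i\Delta f_i\ge0$.*

*A matrix $M$ is $P_*(\kappa)$ if $u\mapsto Mu$ is. It is a $P$ matrix if $\pi_+(u,Mu)>0$ for all $u\neq0$.*

These are the definitions used in [18]. We shall use two facts from [2]. An LCP with a $P$ matrix has exactly one solution, and a feasible LCP with a positive semidefinite matrix is solvable.

**Definition 2.2** *A* lift *is a pair $(M,q)$ with $M\in\Re^{(n+N)\times(n+N)}$ and $q\in\Re^{n+N}$, for some $N\ge0$. Its* shadow *$\Gamma$ is the set of $(x,s)\in\Re^{2n}$ for which there exist $y,w\in\Re^N$ with*
$$\begin{pmatrix}s\\ w\end{pmatrix}=M\begin{pmatrix}x\\ y\end{pmatrix}+q,\qquad (y,w)\ge0,\qquad yw=0.\tag{2}$$
*The lift* $\epsilon$-approximates *$f$ on a set $B$ if, for every $x\in B$, the set $\{s:(x,s)\in\Gamma\}$ is nonempty and all its elements satisfy $\|s-f(x)\|_\infty\le\epsilon$.*

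*We call $f$* $\kappa'$-linearizable *on $B$ if for every $\epsilon>0$ some lift with a $P_*(\kappa')$ matrix $\epsilon$-approximates it on $B$. We call $f$* linearizable *on $B$ if this holds for some finite $\kappa'$.*

If $\Gamma$ is the graph of a mapping $g$, then the solutions of the LCP with data $(M,q)$ project onto the solutions of the CP for $g$. We shall often use that two solutions of (2) satisfy $\Delta y_j\Delta w_j\le0$ for every $j$.

Our lifts will be given implicitly.

**Lemma 2.3** *Consider $n+N$ affine equations in $(x,y,s,w)$. Suppose that every solution of the homogeneous system with $(x,y)=0$ is zero. Then the equations are equivalent to the equation in (2) for some $(M,q)$, and the homogeneous solutions form the graph of $M$.*

**Proof:** The coefficient matrix of $(s,w)$ is square and has trivial kernel. □

The following block underlies our positive results. It is an LCP form of the classical quadratic programming argument for Kirszbraun's theorem.

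**Lemma 2.4** *Let $\delta>0$, and let $(p^a,r^a)\in\Re^{2n}$, $a=1,\dots,m$, satisfy $\|r^a-r^b\|\le\delta\|p^a-p^b\|$. There exist a matrix $R$, an affine mapping $W:\Re^n\times\Re^m\to\Re^m$ with linear part $W_0$, and a number $\mu\ge0$ such that:*

(i) *$Re_a=r^a$, $W(p^a,e_a)\ge0$ and $W(p^a,e_a)_a=0$ for every $a$;*

(ii) *$y^TW_0(p,y)\ge\|Ry\|^2-\delta^2\|p\|^2+\mu\|y\|^2$ for all $p$ and $y$.*

*If the hypothesis holds strictly for all $a\neq b$, then $\mu>0$.*

**Proof:** Let $X$ and $R$ have the columns $p^a$ and $r^a$. Put
$$d_{ab}=\delta^2\|p^a-p^b\|^2-\|r^a-r^b\|^2,\qquad \mu=\tfrac12\min_{a\ne b}d_{ab},$$
with $\mu=1$ if $m=1$. Let $H$ have zero diagonal and off-diagonal entries $d_{ab}/2-\mu\ge0$.

The quadratic form
$$\Phi(y)=y^THy-\|Ry\|^2+\delta^2\|Xy\|^2-\mu\|y\|^2$$
vanishes at every vector $e_a-e_b$. By polarization it vanishes on the hyperplane $e^Ty=0$. Therefore $\Phi(y)=(c^Ty)(e^Ty)$ for some vector $c$. Define
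$$W(p,y)=Hy+2\delta^2X^T(Xy-p)-(e^Ty-1)c.$$
Then $W(p^a,e_a)=He_a$, which gives (i). Expanding, we find
$$y^TW_0(p,y)=\|Ry\|^2-\delta^2\|p\|^2+\mu\|y\|^2+\delta^2\|Xy-p\|^2,$$
which gives (ii). □

**Theorem 2.5** *Every finite monotone subset of $\Re^{2n}$ lies in the shadow of a lift with a positive semidefinite matrix. Every continuous monotone mapping on $\Re^n$ is $0$-linearizable on every compact set.*

**Proof:** Let $(x^a,s^a)$ be the given points. Apply Lemma 2.4 with $\delta=1$, $p^a=(x^a+s^a)/2$ and $r^a=(x^a-s^a)/2$. Consider the system
$$(x-s)/2=Ry,\qquad w=W((x+s)/2,y).$$
Lemma 2.3 applies to it. By (i), the shadow contains the given points. By (ii), the homogeneous solutions satisfy $x^Ts+y^Tw\ge0$. So the matrix is positive semidefinite, and the shadow is a monotone set.

Now let $f$ be continuous and monotone, and let $B$ be compact. Take a cube containing the $1$-neighborhood of $B$, and let $\omega$ be the modulus of continuity of $f$ on this cube. For $h\le1/3$, interpolate $f$ as above on an $h$-net of the cube that includes its vertices.

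Every $x\in B$ is a convex combination of the $x^a$. The same combination of the auxiliary variables is feasible for the LCP in $(y,w)$ at this $x$. That LCP is therefore solvable.

Let $(x,s)$ be any point of the shadow with $x\in B$, and suppose $r=s-f(x)\ne0$. Choose $x^a$ within distance $h$ of $x+2hr/\|r\|$. Then
$$0\le(s-f(x^a))^T(x-x^a)\le-h\|r\|+3h\,\omega(3h).$$
Thus $\|r\|\le3\omega(3h)$, which tends to zero with $h$. □

For $n=1$ every $P_*(\kappa)$ mapping is monotone, so this case is covered as well. The same block gives a local result for every $\kappa$.

**Theorem 2.6** *Let $f$ be $C^1$ near $x^0$, and suppose that $A=\nabla f(x^0)$ is both a $P$ matrix and a $P_*(\kappa)$ matrix. For every $\kappa'>\kappa$, the mapping $f$ is $\kappa'$-linearizable on some ball around $x^0$.*

**Proof:** By compactness of the unit sphere, there is $\beta>0$ with
$$G_{K'}(x,Ax)\ge(K'-K)\pi_+(x,Ax)\ge\beta\|x\|^2 .$$
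Choose $\delta>0$ with $\delta(1+K'^2/4)\le\beta$. Choose a closed ball $B$ around $x^0$ on which $\rho(x)=f(x)-Ax$ is $\delta/2$-Lipschitz. Apply Lemma 2.4 to the points $(x^a,\rho(x^a))$, where the $x^a$ form an $h$-net of $B$. Then $\mu>0$. Define a lift by
$$s=Ax+Ry,\qquad w=W(x,y)/\delta .$$

Consider a homogeneous solution and put $r=Ry$. By (1) and Lemma 2.4(ii),
$$G_{K'}(x,s)+G_{K'}(y,w)\ge\beta\|x\|^2-K'\|x\|\|r\|+\|r\|^2/\delta-\delta\|x\|^2\ge0 .$$
So the matrix is $P_*(\kappa')$.

Its auxiliary block is positive definite, by (ii) with $p=0$. Hence (2) determines a unique $y(x)$ for every $x$. Applying (ii) to the difference of two solutions shows that $x\mapsto Ry(x)$ is $\delta$-Lipschitz. This mapping agrees with $\rho$ on the net, so the error on $B$ is at most $3\delta h/2$. □

## 3 An Obstruction to Linearization

### 3.1 A three-point inequality

The next lemma is a quantitative form of the argument that column sufficient LCPs have convex solution sets [3]. What matters for us is that $N$ does not appear in it.

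**Lemma 3.1** *Let $\Gamma$ be the shadow of a lift with a $P_*(\kappa')$ matrix. Let $z^0,z^1,z\in\Gamma$ and $\lambda\in[0,1]$, and put $z^\lambda=(1-\lambda)z^0+\lambda z^1$. Then*
$$\pi_-(z^\lambda-z)\le K'\,\pi_+(z^\lambda-z)+K'^2\lambda(1-\lambda)\,\pi_+(z^1-z^0).\tag{3}$$

**Proof:** Let $(y^0,w^0)$, $(y^1,w^1)$ and $(y,w)$ be auxiliary variables for the three points. Let $(y^\lambda,w^\lambda)$ be the corresponding convex combination of the first two pairs.

Apply the $P_*(\kappa')$ inequality to the difference of the first two lifted points. Its auxiliary products are $-y^0_jw^1_j-y^1_jw^0_j\le0$, so
$$(y^0)^Tw^1+(y^1)^Tw^0\le K'\pi_+(z^1-z^0).$$
Consequently
$$(y^\lambda)^Tw^\lambda\le K'\lambda(1-\lambda)\pi_+(z^1-z^0).\tag{4}$$

The lifted convex combination satisfies the equation in (2). So the $P_*(\kappa')$ inequality also applies to its difference with the third lifted point. The auxiliary products of this difference satisfy
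$$(y^\lambda_j-y_j)(w^\lambda_j-w_j)\le y^\lambda_jw^\lambda_j .$$
Hence $\pi_-(z^\lambda-z)\le K'\big(\pi_+(z^\lambda-z)+(y^\lambda)^Tw^\lambda\big)$. Now use (4). □

**Theorem 3.2** *Let $f$ be continuous and $\kappa'$-linearizable on an open convex set $U$. Then (3) holds on the graph of $f$ over $U$. Moreover, if $x^0,x^1\in U$ satisfy*
$$(x^1-x^0)(f(x^1)-f(x^0))\le0$$
*componentwise, then $f$ is affine on the segment $[x^0,x^1]$. In particular, the solutions of the CP with $x\in U$ form a convex set.*

**Proof:** Inequality (3) passes to the limit as $\epsilon\to0$.

Let $z^0,z^1$ be the graph points over $x^0,x^1$, so that $\pi_+(z^1-z^0)=0$. Write $z^\lambda=(x^\lambda,s^\lambda)$ and $r=s^\lambda-f(x^\lambda)$. Let $z$ be the graph point over $x^\lambda+\tau r$. As $\tau\downarrow0$ we have $z^\lambda-z=(-\tau r,\ r+o(1))$. So (3) gives $\tau\|r\|^2\le o(\tau)$, and $r=0$.

If $z^0$ and $z^1$ solve the CP, then $\pi_+(z^1-z^0)=0$, so $z^\lambda$ lies on the graph. Inequality (3) with $\lambda=1$ and $z=z^0$ gives $\pi_-(z^1-z^0)=0$. This means $x^0s^1+x^1s^0=0$, so $z^\lambda$ is complementary. □

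For the rest of this section let $\kappa>0$, $n\ge2$ and $\theta=\min(4\kappa,1)$.

**Example 3.3** Let $\psi:\Re\to\Re$ be nondecreasing and $1$-Lipschitz. Put
$$\varphi(x)=x_1+x_2+\theta\psi(x_2),\qquad f=(\varphi,\varphi,0,\dots,0).$$
For any two points we have $\Delta\varphi=\Delta x_1+\gamma\Delta x_2$ with some $\gamma\in[1,K]$. Thus
$$\Delta x_1\Delta f_1+\gamma\,\Delta x_2\Delta f_2=(\Delta\varphi)^2\ge0,$$
and $f$ is $P_*(\kappa)$.

Take $n=2$ and $\psi(t)=\arctan t-1/\theta$. The resulting CP is analytic and strictly feasible, so it satisfies Assumptions A.1 and A.2 of [18]. Its solution set is the nonconvex arc
$$\{x\ge0:\ x_1+x_2+\theta\arctan x_2=1\}.$$
By Theorem 3.2, $f$ is not linearizable on any open convex set containing this arc.

### 3.2 The exact growth of the handicap

Let $f^\theta$ be the mapping of Example 3.3 with $\psi(t)=\max(t,0)$. Let $K(\epsilon)$ be the infimum of $1+4\kappa'$ over all $P_*(\kappa')$ lifts, of any size, that $\epsilon$-approximate $f^\theta$ on $[-1,1]^n$.

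**Theorem 3.4** *For $0<\epsilon\le\theta/32$,*
$$\frac{\theta}{13\sqrt\epsilon}\le K(\epsilon)\le2+\frac{\theta}{2\sqrt\epsilon}.$$
*One auxiliary variable suffices for the upper bound.*

**Proof:** For the lower bound, take
$$x^0=\left(\tfrac12,-\tfrac12\right),\qquad x^1=\left(-\tfrac{1+\theta}2,\tfrac12\right),\qquad x=\left(-\tfrac\theta8,0\right),$$
padded with zeros. The values of $\varphi$ at these points are $0$, $0$ and $-\theta/8$. Let $z^0,z^1,z$ be any points over them whose $s$-components are within $\epsilon$ of the values of $f^\theta$. Then
$$\pi_+(z^1-z^0)\le2\epsilon\|x^1-x^0\|_1\le5\epsilon.$$
The $x$-component of $z^{1/2}-z$ is $-\frac\theta8e_1$. Its first $s$-component is at least $\theta/8-2\epsilon\ge\theta/16$. So (3) with $\lambda=1/2$ implies
$$\theta^2/128\le 5K'^2\epsilon/4,\tag{5}$$
which gives the lower bound.

For the upper bound, put $d=\theta\sqrt\epsilon$ and $\phi=x_1+x_2+\theta y$. Consider the lift
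$$s_1=\phi+\epsilon x_1,\qquad s_2=\phi+\epsilon x_2,\qquad s_i=0\ \ (i\ge3),\qquad w=d(y-x_2).$$
Complementarity forces $y=\max(x_2,0)$, so this lift $\epsilon$-approximates $f^\theta$ on the cube.

To estimate the handicap, let $(x,y)$ be arbitrary and put $A_\pm=\pi_\pm(x,s)$. Write $y=cx_2+r$, where $cx_2$, with $c\in[0,1]$, is the point between $0$ and $x_2$ nearest to $y$. With $\gamma=1+\theta c\in[1,2]$ we obtain
$$
\begin{aligned}
2A_+-A_-&\ge x_1s_1+\gamma x_2s_2\\
&=\phi(\phi-\theta r)+\epsilon(x_1^2+\gamma x_2^2)\ \ge\ \epsilon x_2^2-\theta^2r^2/4 .
\end{aligned}\tag{6}
$$

If $r=0$, then (6) gives $A_-\le2A_+$ and $\epsilon x_2^2\le2A_+$. Hence
$$-yw\le \frac{dx_2^2}4\le\frac{\theta}{2\sqrt\epsilon}A_+ .$$
If $r\ne0$, then $yw\ge dr^2>0$, and (6) gives
$$A_-\le2A_++\frac{\theta}{4\sqrt\epsilon}\,yw .$$
In both cases the required inequality holds with $K'=2+\theta/(2\sqrt\epsilon)$. □

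### 3.3 Typical mappings

Let $\mathcal P_\kappa$ be the set of continuous $P_*(\kappa)$ mappings on $\Re^n$, with the topology of locally uniform convergence. It is closed in $C(\Re^n,\Re^n)$ and is therefore completely metrizable. We show that the preceding obstruction can be planted anywhere by a small perturbation.

The first step is Yosida regularization.

**Lemma 3.5** *The Lipschitz mappings that are $P_*(\kappa,\beta)$ for some $\beta>0$ are dense in $\mathcal P_\kappa$.*

**Proof:** If $G_K(u,v)\ge0$, then $-u^Tv\le4\kappa\pi_+(u,v)\le\kappa\|u+v\|^2$. This yields the standard estimate (cf. [12] and [18, Lemma 4.2])
$$\|u\|^2+\|v\|^2\le(1+2\kappa)\|u+v\|^2.\tag{7}$$

Let $f\in\mathcal P_\kappa$, $t>0$ and $T(x)=x+tf(x)$. Apply (7) with $u=\Delta x$ and $v=t\Delta f$. It follows that $T$ is injective and has closed range. By invariance of domain, $T$ is a homeomorphism of $\Re^n$.

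The mapping $f_t=f\circ T^{-1}$ is Lipschitz by (7). It is $P_*(\kappa)$ because replacing $\Delta x$ by $\Delta x+t\Delta f$ decreases no product. Also, (7) gives
$$\|T^{-1}(x)-x\|\le\sqrt{1+2\kappa}\;t\|f(x)\| .$$
So $f_t\to f$ locally uniformly as $t\to0$. Finally, $f_t(x)+\beta x$ is $P_*(\kappa,\beta)$ by (1). □

The second step uses the familiar device of interpolating slowly on a logarithmic scale.

**Lemma 3.6** *Let $f$ and $g$ be $L$-Lipschitz $P_*(\kappa,\beta)$ mappings, with $\beta>0$ and $f(0)=g(0)=0$. For every $\varrho>0$ there is $\tilde f\in\mathcal P_\kappa$ that equals $g$ near $0$ and satisfies $\|\tilde f-f\|\le2(L+\beta)\varrho$ everywhere.*

**Proof:** For $t\in[-1,1]$ put
$$F_t(x)=\max(t,0)f(x)+\max(-t,0)g(x)+(1-|t|)\beta x .$$
By (1), each $F_t$ is $P_*(\kappa,\beta)$. Furthermore,
$$\|F_t(x)-F_{t'}(x)\|\le(L+\beta)|t-t'|\,\|x\| .$$
Let $\delta=\beta/(K(L+\beta))$. Let $t(x)$ be the point of $[-1,1]$ nearest to $1+\delta\log(\|x\|/\varrho)$, with $t(0)=-1$. Define $\tilde f(x)=F_{t(x)}(x)$. This mapping equals $g$ near $0$, equals $f$ for $\|x\|\ge\varrho$, and satisfies the stated bound.

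Suppose $0<\|x'\|\le\|x\|$. The increment $\tilde f(x)-\tilde f(x')$ differs from $F_{t(x)}(x)-F_{t(x)}(x')$ by a vector of norm at most
$$(L+\beta)\,\delta\,\|x'\|\log\frac{\|x\|}{\|x'\|}\le\frac\beta K\|x-x'\| .$$
For $x'=0$ the two increments coincide. The last inequality in (1) now gives $G_K(\Delta x,\Delta\tilde f)\ge0$. □

**Theorem 3.7** *Let $\kappa>0$ and $n\ge2$. The mappings that are linearizable on at least one open ball form a meagre subset of $\mathcal P_\kappa$.*

**Proof:** Let $U$ be an open ball with rational center and radius, and let $k$ be a positive integer. Denote by $\mathcal A_{U,k}$ the set of $f\in\mathcal P_\kappa$ whose graph over $U$ satisfies (3) with $K'=k$. These countably many sets are closed. By Theorem 3.2 they cover the set in question. It remains to show that each has empty interior.

Let $f$ be Lipschitz and $P_*(\kappa,\beta)$ with $\beta>0$. After translations, we may assume that $U$ is centered at $0$ and $f(0)=0$. Decrease $\beta$ so that $\beta\le\theta/32$ and $\theta/(13\sqrt\beta)>k$.

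The mapping $g(x)=f^\theta(x)+\beta x$ is Lipschitz and $P_*(\kappa,\beta)$. By the computation leading to (5), with $\epsilon=\beta$, its graph violates (3) for $K'=k$. Since $g$ is positively homogeneous, it does so in every neighborhood of $0$.

Lemma 3.6 thus provides mappings outside $\mathcal A_{U,k}$ that are arbitrarily close to $f$. Lemma 3.5 completes the proof. □

## 4 Global Linearization in the Plane

In this section $n=2$. A vector $(x,s)$ without a positive product lies in one of four orthants of $\Re^4$, and these form two opposite pairs. One scalar equation can exclude one pair. Two equations, which is exactly the number needed to define a graph, can therefore exclude all four.

### 4.1 Max–min expressions

For $\sigma=\pm1$ and $z=(x,s)$, put
$$\xi^\sigma(z)=(x_1,\,-s_1,\,\sigma x_2,\,-\sigma s_2).$$
If $\pi_+(z)=0$, then $\xi^\sigma(z)\ge0$ or $\xi^\sigma(-z)\ge0$ for some $\sigma$.

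Fix $\eta\in(0,1]$. Let $\Lambda^\sigma$ be the set of linear functions $\ell(z)=(\lambda+\eta e)^T\xi^\sigma(z)$, where $\lambda$ ranges over the unit simplex of $\Re^4$. For $\ell\in\Lambda^\sigma$ we have
$$|\ell(z)|\le2\|z\|_1,\qquad\text{and}\qquad \ell(z)\ge\eta\|z\|_1\ \text{ if }\xi^\sigma(z)\ge0.\tag{8}$$

Put $m^\sigma(z)=\min_{\ell\in\Lambda^\sigma}\ell(z)$. This is a minimum of four linear functions. When $\pi_+(z)>0$, define the *margin*
$$\operatorname{mg}(z)=\max\{\min(|x_i|,|s_i|):\ x_is_i>0\}.$$
Some coordinate of $\xi^\sigma(z)$ is then at most $-\operatorname{mg}(z)$, so
$$m^\sigma(z)\le\eta\|z\|_1-\operatorname{mg}(z).\tag{9}$$

A *$\sigma$-leaf* is a function of the form $\ell(x,s-\rho(x))+c$. Here $\ell\in\Lambda^\sigma$, $c\in\Re$, and $\rho:\Re^2\to\Re^2$ is $\eta/12$-Lipschitz.

**Lemma 4.1** *For $\sigma=\pm1$, let $h^\sigma$ be built from $\sigma$-leaves by binary maxima and minima. Let $\nu$ be the total number of occurrences of leaves in the two expressions. Suppose that both expressions vanish on a nonempty finite set $Z\subset\Re^4$ whose points have distinct $x$-components. Then there is a lift with a $P$ matrix such that:*

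(i) *its shadow contains $Z$ and is the graph of a mapping $g$ on $\Re^2$ with $\|\Delta g\|_1\le\frac3\eta\|\Delta x\|_1$;*

(ii) *its handicap is at most $C\nu^3/\eta^2$, where $C$ is an absolute constant.*

*If $\rho=0$ in every leaf, the lift has $\nu-2$ auxiliary variables.*

**Proof:** We first construct the system. Put $\delta=\eta/6$. For each leaf with $\rho\neq0$, apply Lemma 2.4 to the points $(x,\rho(x))$ with $(x,s)\in Z$. This gives a block $w=W(x,y)$ with $\mu>0$. In that leaf, replace $\rho(x)$ by $r=Ry$.

For each binary operation with inputs $\alpha$ and $\alpha'$, introduce scalars $y,w$ and the equation
$$y-w=\alpha-\alpha'.$$
Take $\alpha'+y$ as the output of a maximum and $\alpha-y$ as the output of a minimum. These outputs are correct when $y,w\ge0$ and $yw=0$. Finally, set the outputs of $h^+$ and $h^-$ equal to zero.

We now have two equations in addition to one for each auxiliary pair. By Lemma 2.4(i), every point of $Z$ extends to a solution with nonnegative complementary auxiliary variables.

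Next consider a homogeneous solution. Write $z=(x,s)$, and let $\tau^2$ be the sum of all its positive products, with $\tau\ge0$. In each block, Lemma 2.4(ii) gives
$$\|r\|^2+\mu\|y\|^2\le\delta^2\|x\|^2+\tau^2.\tag{10}$$
By (8), each homogeneous leaf therefore differs from $\ell(z)$ by at most
$$2\sqrt2\,(\delta\|x\|+\tau)\le\tfrac\eta2\|x\|_1+3\tau.\tag{11}$$
At each binary operation, $y(y-\alpha+\alpha')\le\tau^2$. So $y$ is within $\tau$ of the interval between $0$ and $\alpha-\alpha'$, and the output is within $\tau$ of the interval between the inputs. By induction, every output is within $\nu\tau$ of the interval spanned by the leaves of its expression.

For each $i$ with $x_is_i>0$, replace the entry of smaller modulus by zero. The resulting vector $z'$ satisfies $\pi_+(z')=0$ and $\|z-z'\|_1\le2\tau$. After negating the solution if necessary, we have $\xi^\sigma(z')\ge0$ for some $\sigma$. By (8) and (11), every leaf of $h^\sigma$ is then at least $\frac\eta2\|z\|_1-9\tau$. The output of $h^\sigma$ is zero, so
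$$\|z\|_1\le2(\nu+9)\tau/\eta .$$
It follows that $z$, the leaves, the outputs and the variables of the binary operations are all $O(\nu\tau/\eta)$.

If $\tau=0$, all these quantities vanish, and by (10) so do the block variables. Hence Lemma 2.3 applies and yields a $P$ matrix.

The negative products outside the blocks have total modulus $O(\nu^3\tau^2/\eta^2)$. Within a block,
$$\pi_-(y,w)=\pi_+(y,w)-y^Tw\le\pi_+(y,w)+\delta^2\|x\|^2 .$$
So the blocks together contribute at most $\tau^2+\nu\delta^2\|x\|^2$, whatever their sizes. This proves (ii).

The auxiliary principal submatrix is a $P$ matrix, so the shadow is the graph of a mapping $g$. The difference of two solutions of (2) has no positive auxiliary product. For this difference, the estimates for the blocks and the binary operations hold with $\tau=0$. Choose the order of the two solutions and the sign $\sigma$ so that $\xi^\sigma(0,\Delta g)\ge0$. Every leaf of $h^\sigma$ is then at least $\eta\|\Delta g\|_1-3\|\Delta x\|_1$. Since the output is zero, some leaf is nonpositive. This proves (i). □

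### 4.2 Approximation of planar mappings

**Theorem 4.2** *Let $f$ be $C^1$ on a neighborhood of a compact rectangle $B\subset\Re^2$ with sides parallel to the axes. If $\nabla f(x)$ is a $P$ matrix for every $x\in B$, then $f$ is linearizable on $B$.*

**Proof:** By the Gale–Nikaido theorem in the form given in [7, 17], the difference $\Delta z$ of any two distinct graph points over $B$ has a positive product. There is in fact an $\eta\in(0,1]$ with
$$\operatorname{mg}(\Delta z)\ge2\eta\|\Delta z\|_1\tag{12}$$
for all such pairs. For nearby points, this follows from uniform differentiability and the compactness of $\{(v,\nabla f(x)v):x\in B,\ \|v\|=1\}$. For the remaining pairs it follows from compactness.

Divide $B$ into finitely many closed rectangles $B_a$, so small that $f-A_a$ is $\eta/12$-Lipschitz on $B_a$ for some affine mapping $A_a$. Let $\rho_a$ be the composition of $f-A_a$ with the projection onto $B_a$. Let $T_a$ be the graph of $A_a$ over $B_a$, which is a polytope. By the minimax theorem,
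$$k_a^\sigma(z):=\max_{z'\in T_a}m^\sigma(z-z')=\min_{\ell\in\Lambda^\sigma}\Big(\ell(z)-\min_{T_a}\ell\Big).$$
The function $\ell\mapsto\min_{T_a}\ell$ is linear on each of finitely many polytopes covering $\Lambda^\sigma$. So the outer minimum may be restricted to a finite subset of $\Lambda^\sigma$ that does not depend on $z$. Therefore
$$h^\sigma(x,s)=\max_a\,k^\sigma_a(x,s-\rho_a(x))$$
is an expression of the kind allowed in Lemma 4.1.

We claim that $h^\sigma$ vanishes on the graph of $f$ over $B$. The points of $T_a$ are $z'=(x',f(x')-\rho_a(x'))$ with $x'\in B_a$. For $x\in B$,
$$(x,f(x)-\rho_a(x))-z'=\Delta z-(0,\Delta\rho_a).$$
If $x\ne x'$, then (8), (9) and (12) show that $m^\sigma$ at this vector is at most
$$-\eta\|\Delta z\|_1+2\|\Delta\rho_a\|_1\le0 .$$
If $x=x'$, the value is zero, and this case occurs for some $a$. The claim follows.

Apply Lemma 4.1 to the graph points over finer and finer nets of $B$. The numbers $\nu$ and $\eta$ do not depend on the net. So the handicap stays bounded by (ii), and the shadows converge to $f$ uniformly on $B$ by (i). □

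Without nondegeneracy the handicap may have to grow, as Theorem 3.4 shows. For Lipschitz mappings the growth is at most polynomial. We have not tried to optimize the exponents.

**Theorem 4.3** *Let $f$ be a $P_0$ mapping on $B=[-1,1]^2$ with $\|\Delta f\|_\infty\le L\|\Delta x\|_\infty$, where $L\ge1$. For $0<\epsilon\le1$, some lift with a $P$ matrix $\epsilon$-approximates $f$ on $B$, has $O(L^4\epsilon^{-6})$ auxiliary variables, and has handicap $O(L^{16}\epsilon^{-22})$.*

**Proof:** Put $\beta=\epsilon/2$ and $F(x)=f(x)+\beta x$. Consider two distinct points of $B$, and suppose without loss of generality that $r=\|\Delta x\|_\infty=|\Delta x_1|$.

If $|\Delta x_2|\le\beta r/(2L)$, then $\operatorname{sign}(\Delta x_1)\Delta F_1\ge\beta r/2$, because $f_1$ is nondecreasing in $x_1$. Otherwise both $|\Delta x_i|$ are at least $\beta r/(2L)$. The $P_0$ property then gives an index $i$ with $\operatorname{sign}(\Delta x_i)\Delta F_i\ge\beta|\Delta x_i|$. In either case $\Delta z=(\Delta x,\Delta F)$ satisfies
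$$\operatorname{mg}(\Delta z)\ge\frac{\beta^2r}{2L},\qquad\|\Delta z\|_1\le5Lr .$$

Put $\eta=\beta^2/(10L^2)$ and $h=\epsilon\eta/14$. Let $z^1,\dots,z^m$ be the graph points of $F$ over a grid of mesh at most $h$, with $m=O(h^{-2})$. By (9), the expressions
$$h^\sigma(z)=\max_a\,m^\sigma(z-z^a)\tag{13}$$
vanish at every $z^a$. Formula (13) is a one-sided version of McShane's extension formula [15].

Lemma 4.1 applies with $\nu=8m$ and gives the stated size and handicap. The error on $B$ is at most $6h/\eta+Lh+\beta\le\epsilon$. □

## 5 Interpolation of Finitely Many Values

A set $Z\subset\Re^{2n}$ is a *$P_*(\kappa)$ set* if $G_K(z-z')\ge0$ for all $z,z'\in Z$. It is *strict* if this inequality is strict whenever $z\ne z'$. For $\kappa=0$, such a set always extends to a maximal monotone operator, and it can be enlarged by a point over any $x$ in the convex hull of its domain when it is finite [4, 16]. For $\kappa>0$ the situation depends on the dimension.

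**Theorem 5.1** *Let $\kappa>0$.*

(i) *For $n=2$, every finite strict $P_*(\kappa)$ set lies in the shadow of a lift with a $P$ matrix.*

(ii) *For $n=2$ and $1<k<K$, there is a strict $P_*(\kappa)$ set of three points such that every $P_*(\kappa')$ mapping on $\Re^2$ through them has $1+4\kappa'\ge k^3$.*

(iii) *For $n\ge3$, there is a strict $P_*(\kappa)$ set of four points that lies on the graph of no $P_0$ mapping on $\Re^n$.*

**Proof:** (i) Every difference of two distinct points has a positive product. Choose $\eta$ so small that all these differences satisfy $\operatorname{mg}(\Delta z)\ge\eta\|\Delta z\|_1$. Then apply Lemma 4.1 to the expressions (13).

(ii) For $t>0$, take the points $(x;s)$ given by
$$(-t,0;\ 0,kt),\qquad(0,-t;\ -k^2t,0),\qquad(1,1;\ 1,-k^3).$$
The products of their three differences are
$$(-k^2t^2,\ kt^2),\qquad(1+t,\ -k^3-kt),\qquad(1+k^2t,\ -k^3(1+t)).$$
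In each case $\pi_-/\pi_+\to k$ as $t\to\infty$. So the set is strict $P_*(\kappa)$ for large $t$.

Let $f$ be a $P_*(\kappa')$ mapping through these points. Comparing $x=0$ with the first two points gives $f(0)\ge0$. Comparing it with the third gives the products $1-f_1(0)\le1$ and $-k^3-f_2(0)\le-k^3$. Hence $K'\ge k^3$.

(iii) It suffices to treat $n=3$ and to pad with zeros. Choose $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)<K$, and take
$$
\begin{aligned}
x^1&=e_1,& s^1&=(-\gamma,-1,1),\\
x^2&=e_2,& s^2&=(1,-\gamma,-1),\\
x^3&=e_3,& s^3&=(-1,1,-\gamma),\\
x^4&=-e,& s^4&=0 .
\end{aligned}\tag{14}
$$
Up to order, the products for two of the first three points are $(-1-\gamma,\,1-\gamma,\,0)$. For one of them and the fourth point, they are $(-2\gamma,\,-1,\,1)$. So the set is strict $P_*(\kappa)$.

Suppose that a $P_0$ mapping $f$ passes through these points. Comparing $0$ with $e_i$ gives $f_i(0)\le-\gamma$ for $i=1,2,3$. Comparing $0$ with $x^4$ gives $f_i(0)\ge0$ for at least one of these indices. This is a contradiction. □

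Taking $k$ close to $K$ in (ii) shows that extension with the same $\kappa$ fails already in the plane.

A strictly feasible CP with a maximal monotone multifunction is solvable [8, 14]. For differentiable $P_*(\kappa)$ mappings, strict feasibility yields the central path [18, Proposition 2.15]. One might expect a common generalization to $P_*(\kappa)$ sets that are maximal under inclusion. Solvability, however, does not carry over.

**Corollary 5.2** *For every $\kappa>0$ there is a maximal $P_*(\kappa)$ set in $\Re^3\times\Re^3$ that contains a point $(x,s)>0$ but no point with $(x,s)\ge0$ and $xs=0$.*

**Proof:** Take the four points $(x^a,s^a+2e)$ from (14), and add the point $(e,2e)$. The products of the new differences are zero or a permutation of $(0,1,-1)$. So the five points form a $P_*(\kappa)$ set. By Zorn's lemma it lies in a maximal one.

Suppose that this maximal set contains $(x,s)\ge0$ with $xs=0$. If $x_j>0$, then $s_j=0$. If $x_j=0$, compare $(x,s)$ with $(e_j,s^j+2e)$. The products with index $i\ne j$ are nonpositive, so the product with index $j$ must be nonnegative. This means $s_j\le2-\gamma$.

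Thus $s<2e$. All three products of the difference with $(-e,2e)$ are then negative, which is impossible. □

## 6 Concluding Remarks

Auxiliary variables close the gap between linear and nonlinear monotone complementarity problems, in the sense of approximation on compact sets. For $\kappa>0$ and $n\ge2$ they do not, even if a larger finite handicap is allowed. Although the $P_*(\kappa)$ property of a $C^1$ mapping can be read from its tangent LCPs, the nonlinear class is strictly larger than the closure of the linear one. Our lifts can be very large, and we make no claim that they lead to efficient algorithms.

Three questions are not settled here.

The first is whether Theorem 4.2 holds for $n\ge3$. Theorem 2.6 shows that there is no local obstruction. Theorem 5.1(iii) shows that a proof cannot rest on interpolating arbitrary pairwise consistent data.

The second is whether every finite strict $P_*(\kappa)$ set in the planar case lies on a nonlinear $P_*(\kappa')$ mapping, with $\kappa'$ depending only on $\kappa$. By Theorem 5.1(ii), this would require $1+4\kappa'\ge(1+4\kappa)^3$.

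The third is the worst-case growth exponent of the handicap for Lipschitz planar $P_*(\kappa)$ mappings with $\kappa>0$. Theorems 3.4 and 4.3 place it between $1/2$ and $22$.

## References

[1] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[2] R.W. Cottle, J.S. Pang and R.E. Stone. *The Linear Complementarity Problem.* Academic Press, 1992.

[3] R.W. Cottle, J.S. Pang and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and Its Applications*, 114/115:231–249, 1989.

[4] H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik*, 15:445–447, 1964.

[5] M. E.-Nagy and L.A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[6] B.C. Eaves and C.E. Lemke. Equivalence of LCP and PLS. *Mathematics of Operations Research*, 6:475–484, 1981.

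[7] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159:81–93, 1965.

[8] O. Güler. Existence of interior points and interior paths in nonlinear monotone complementarity problems. *Mathematics of Operations Research*, 18:128–147, 1993.

[9] B. Jansen, C. Roos, T. Terlaky and A. Yoshise. Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. *Mathematical Programming*, 78:315–345, 1997.

[10] M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. In *Logic and Theory of Algorithms*, Lecture Notes in Computer Science 5028, pages 283–293. Springer, 2008.

[11] M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

[12] M. Kojima, N. Megiddo, T. Noma and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538. Springer, 1991.

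[13] H. Ma, L.A. Végh and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[14] L. McLinden. The complementarity problem for maximal monotone multifunctions. In R.W. Cottle, F. Giannessi and J.L. Lions, editors, *Variational Inequalities and Complementarity Problems*, pages 251–270. Wiley, 1980.

[15] E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[16] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[17] J. Moré and W. Rheinboldt. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and Its Applications*, 6:45–68, 1973.

[18] J. Peng, C. Roos, T. Terlaky and A. Yoshise. Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems. Discussion Paper No. 890, Institute of Policy and Planning Sciences, University of Tsukuba, 2000.
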